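# The Ridge of a Diffusion Model Can Outlive Memorization, Down to a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Qiu and Tao describe diffusion generation through the log-density ridge of the smoothed empirical distribution. We determine how small the noise can be before this ridge stops representing the data manifold. For $n$ samples from a $k$-dimensional manifold with $k\ge3$, there is a sharp threshold for the noise variance, of order $n^{-2/k}(\log n)^{2/k-1}$, with an explicit constant. It lies strictly inside the memorization regime. Above it, the ridge near the manifold is a smooth copy of the manifold, and we find the exact exponent of its Hausdorff error. Below it, the ridge is inconsistent, and for hypersurfaces it becomes dense in an explicit open region of space. For surfaces we find the exact error exponent at every variance proportional to $1/n$. For curves there is no threshold: the ridge attains the minimax rate at arbitrarily small noise. The proofs write the top eigenspace of the Hessian as an average of data simplices, and trace the error to thin simplices inside large empty regions.

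## 1 Introduction

A diffusion model with the exact empirical score reproduces its training set. To describe what an imperfect model generates instead, He, Qiu and Tao (2026) introduced the log-density ridges of the smoothed empirical distribution. In their account, samples reach the ridge, align with it, and slide along it. Their analysis is deliberately relative to the training set, and it concentrates on small noise. For manifold data, alignment is useful only if the ridge is then still close to the manifold. We therefore ask:

> *Once the noise is small enough for the model to memorize, does the ridge still represent the data manifold?*

Let $h$ be the noise variance and $k$ the intrinsic dimension. Stopped at level $h$, the exact sampler returns a training point plus noise of size $\sqrt h$. Training points are typically $n^{-1/k}$ apart, so it memorizes when $nh^{k/2}\to0$. The smoothed density is then a collection of mostly isolated bumps, and its log-Hessian at a typical generated point is almost isotropic. The ridge, however, is defined by the *eigenvectors* of the Hessian, and these can stay informative when the eigengap is very small.

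The closest earlier result is due to Qiao and Yao (2026). They show that the nearby empirical ridge is a graph over the manifold when $nh^{k/2}/\log n\to\infty$. Like Genovese et al. (2014) and Mohammed and Narayanan (2017), they compare the empirical density with its expectation. That comparison fails in the memorization regime. We show that the graph property nevertheless persists down to $nh^{k/2}\asymp(\log n)^{1-k/2}$, and that for $k\ge3$ consistency ends there. Appendix A discusses other related work.

Our contributions are as follows. We

1. locate the threshold with its constant, and compute exact error exponents above it (Section 3.1);
2. describe the space-filling ridge below it, and show that curves have no threshold (Sections 3.2–3.3);
3. develop a simplex decomposition that controls the ridge without concentration of the density (Section 4).

## 2 Preliminaries

**Smoothed Empirical Distribution.** Given $X_1,\dots,X_n\in\mathbb R^d$, let $p_h=\frac1n\sum_i\mathcal N(X_i,hI_d)$. The posterior weights, mean and covariance are
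$$
w_i(x)=\frac{e^{-|x-X_i|^2/2h}}{\sum_je^{-|x-X_j|^2/2h}},\qquad m=\sum_iw_iX_i,\qquad \Sigma=\sum_iw_i(X_i-m)(X_i-m)^\top .
$$
They satisfy $\nabla\log p_h=(m-x)/h$ and $\nabla^2\log p_h=-I_d/h+\Sigma/h^2$.

**Log-density Ridge.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma(x)$. When $\lambda_k>\lambda_{k+1}$, let $V(x)$ be the span of the top $k$ eigenvectors. Fix $c_0\in(0,1)$ and put
$$
\mathcal R_h=\{x:\ \lambda_k>\lambda_{k+1},\quad x-m(x)\in V(x),\quad \lambda_{k+1}\le(1-c_0)h\}.
$$
This is the ridge of He, Qiu and Tao with curvature threshold $c_0/h$, with the eigengap made part of the definition. Their variance-preserving ridge at time $t$ is $e^{-t}\mathcal R_h$ with $h=e^{2t}-1$.

**Notation.** Set $\epsilon=n^{-1/k}$ and $\ell=\log(1/\epsilon)$. Constants $c,C$ do not depend on $n$ or $h$. We write $A\lesssim B$ for $A\le C\ell^CB$, so this symbol hides logarithms. The symbols $\asymp$ and $O(\cdot)$ hide only constants. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The Hausdorff distance is $d_H$, and $\angle$ is the largest principal angle.

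## 3 Geometric Properties of the Ridge at Small Noise

We use the following data model.

**Assumption 1.** $M\subset\mathbb R^d$ is a compact smooth submanifold without boundary, of dimension $1\le k<d$. Its second fundamental form $\mathrm{II}$ does not vanish identically on any nonempty open set. The $X_i$ are i.i.d. with a continuous density $f$ on $M$, and $f_{\min}=\min f>0$.

The condition on $\mathrm{II}$ is used only to prove sharpness. Let $\mathcal T(\rho)=\{x:\operatorname{dist}(x,M)\le\rho\}$. A *normal graph* is a set $\{y+v(y):y\in M\}$ with $v(y)\in N_yM$. We measure the noise by a parameter $\kappa>0$, through
$$
h_n(\kappa)=\frac1{4\ell}\Big(\frac{\kappa\,\ell}{\mathsf v_kf_{\min}\,n}\Big)^{2/k},\tag{1}
$$
where $\mathsf v_k$ is the volume of the unit ball in $\mathbb R^k$. The threshold is $h_n(k-2)$.

### 3.1 Above the Threshold – Recovering the Manifold

**Theorem 3.1.** Under Assumption 1, let $k\ge2$ and $\kappa>k-2$. Let $s\in(0,2)$ be the solution of
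$$
s+\kappa\min(s,1)^{k/2}=k.\tag{2}
$$
There is $\rho>0$ such that, for every $\eta>0$, the sets $\widehat M_h=\mathcal R_h\cap\mathcal T(\rho)$ have the following properties w.h.p.

1. For all $h\in[h_n(\kappa),\epsilon^2\ell^2]$, the set $\widehat M_h$ is a smooth normal graph over $M$, and
$$
d_H(\widehat M_h,M)\le\epsilon^{2-s-\eta},\qquad \sup_{y\in M}\tan\angle(V(y),T_yM)\le\epsilon^{1-s-\eta}.
$$
2. At $h=h_n(\kappa)$, these two quantities are at least $\epsilon^{2-s+\eta}$ and $\epsilon^{1-s+\eta}$, respectively.
3. If $\kappa>k-1$ and $h=h_n(\kappa)$, then $\epsilon^{s+\eta}\le\operatorname{reach}(\widehat M_h)\le\epsilon^{s-\eta}$.

The upper end of the interval in part 1 lies in the regime already covered by Qiao and Yao.

The theorem contains a second transition, at $\kappa=k-1$, where $s=1$. For $\kappa>k-1$, the Hessian recovers all tangent spaces uniformly, and $d_H(\widehat M_h,M)\ll\sqrt h\ll\operatorname{reach}(\widehat M_h)$. A typical noised training point then has a unique projection onto $\widehat M_h$, as a reach–align–slide analysis requires. For $k-2<\kappa<k-1$, the ridge keeps the right topology but has spikes of height $\epsilon^{\kappa-k+2+o(1)}$, much larger than the sample spacing.

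**Remark 3.1 (Recovery under memorization).** For $k\ge3$ we have $h_n(1)\ll\epsilon^2$. Take any $h$ with $h_n(1)\ll h\ll\epsilon^2$. The exact sampler memorizes, because $nh^{k/2}\to0$. But $s\to0$ as $\kappa\to\infty$, so part 1 gives $d_H(\widehat M_h,M)\le n^{-2/k+o(1)}$. This is the minimax exponent for manifolds with reach bounded below (Kim and Zhou, 2015).

### 3.2 Below the Threshold – Filling Space

Let $U$ be the set of points $x$ that have a unique nearest point $y=\pi(x)\in M$ and for which the form
$$
G_x(u,u)=|u|^2-\langle x-y,\mathrm{II}_y(u,u)\rangle,\qquad u\in T_yM,
$$
is positive definite. It is open, $\pi$ is smooth on it, and it contains $\mathcal T(\rho)$ for $\rho<\operatorname{reach}(M)$. On $U$, define the local noise parameter
$$
\kappa(x)=\kappa\,\frac{f(\pi(x))}{f_{\min}\sqrt{\det G_x}}.
$$

**Theorem 3.2.** Under Assumption 1, let $k\ge3$.

1. Suppose $\kappa<k-2$, and let $\rho>0$ be sufficiently small. W.h.p., for every $0<h\le h_n(\kappa)$, the ridge $\mathcal R_h$ contains a point whose distance from $M$ lies in $[\rho/2,\rho]$.
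2. Suppose $d=k+1$, and let $h=h_n(\kappa)$ for any $\kappa>0$. Let $K\subset U\setminus M$ be compact.
   - If $\kappa(x)>k-2$ on $K$, then $\mathcal R_h\cap K=\emptyset$ w.h.p.
   - If $\kappa(x)<k-2$ on $K$, then $\sup_{x\in K}\operatorname{dist}(x,\mathcal R_h)\to0$ in probability.

Below the threshold, a point can therefore lie on the ridge and still be far from the data manifold. The curvature condition in the definition of the ridge does not prevent this, for any $c_0$.

### 3.3 Curves – No Threshold

**Theorem 3.3.** Let $k=1$ and $0<\rho<\operatorname{reach}(M)$. There are $c,C>0$, depending only on $M,\rho,c_0$, with the following property. Suppose every point of $M$ is within $r\le c$ of one of $X_1,\dots,X_n\in M$. Then, for all $0<h\le c/\log^2n$,
$$
d_H(\mathcal R_h\cap\mathcal T(\rho),M)\le C(r^2+h\log n).
$$

Under Assumption 1 we may take $r=O(\log n/n)$ w.h.p. The ridge then attains the minimax rate $(\log n/n)^2$ simultaneously for all $0<h\le n^{-2}\log n$.

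## 4 From Data Simplices to Ridge Geometry

### 4.1 Simplex Decomposition of the Posterior Covariance

Represent a $k$-plane by its unit Plücker vector in $\wedge^k\mathbb R^d$, defined up to sign. For a *simplex* $I=\{i_0,\dots,i_k\}$, put
$$
\Omega_I=(X_{i_1}-X_{i_0})\wedge\dots\wedge(X_{i_k}-X_{i_0}),\qquad \xi_I=\frac{\Omega_I}{|\Omega_I|},\qquad w_I=\prod_{i\in I}w_i .
$$
Simplices with $\Omega_I=0$ are omitted. Let $\mu_I(x)$ be the probability weights proportional to $w_I(x)|\Omega_I|^2$. The next statement is a form of the classical identity behind volume sampling (Ben-Tal and Teboulle, 1990; Dereziński and Warmuth, 2018).

**Proposition 4.1.** We have $\wedge^k\Sigma=\sum_Iw_I\Omega_I\Omega_I^\top$. If the top eigenvalue of
$$
W(x)=\sum_I\mu_I(x)\,\xi_I\xi_I^\top
$$
is simple, then $\lambda_k>\lambda_{k+1}$, and the top unit eigenvector $\omega(x)$ of $W(x)$ is the Plücker vector of $V(x)$.

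The next proposition controls this average when one simplex is badly tilted. It holds however much weight that simplex carries.

**Proposition 4.2 (One exceptional simplex).** Let $W=\sum_{j\ge0}\mu_j\xi_j\xi_j^\top$ be a finite convex combination, with unit vectors $\xi_j$. For a unit vector $\tau$, set
$$
\psi=|\langle\xi_0,\tau\rangle|,\qquad \sigma^2=\sum_{j\ge1}\mu_j\big(1-\langle\xi_j,\tau\rangle^2\big).
$$
Suppose $\psi>0$ and $\sigma\le\psi/24$. Then the top eigenvalue of $W$ is simple, and its eigenvector $\tilde\omega$ normalized by $\langle\tilde\omega,\tau\rangle=1$ satisfies $|\tilde\omega|\le8/\psi$. If the weights vary with $\mu_j'=\mu_j(l_j-\bar l)$, where $\bar l=\sum_j\mu_jl_j$, then
$$
|\tilde\omega'|\le\frac{32}\psi\Big(\sum_j\mu_j(l_j-l_0)^2\Big)^{1/2}.
$$

### 4.2 Slivers inside Voids

The following count explains (2). It is made rigorous in Appendices C and D.

A simplex of diameter $\epsilon$ has normal extent about $\epsilon^2$. If its tangential thickness is $\epsilon^{1+s}$, its plane has slope $\epsilon^{1-s}$. Such a *sliver* occurs at a given site with probability about $\epsilon^s$. It determines $V(x)$ when all other points have weight below $\epsilon^{2\min(s,1)}$. This requires an empty region, or *void*, which has probability about $\epsilon^{\kappa\min(s,1)^{k/2}}$. There are about $\epsilon^{-k}$ sites, so (2) identifies the thinnest sliver that lies in a sufficient void.

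The ridge follows the plane of this sliver for a tangential distance $\epsilon$, and so rises to height $\epsilon^{2-s}$. At $s=2$ the height is macroscopic.

**Explicit Results for Surfaces.** When $k=2$, equation (1) reads $\kappa=4\pi f_{\min}nh$. Theorem 3.1 gives, in probability,
$$
d_H(\widehat M_h,M)=\begin{cases}n^{-\kappa/(1+\kappa)+o(1)},&\kappa\ge1,\\ n^{-\kappa/2+o(1)},&0<\kappa\le1.\end{cases}
$$

**Explicit Results for Spheres.** For uniform data on $S^k\subset\mathbb R^{k+1}$ with $k\ge3$, we have $U=\mathbb R^{k+1}\setminus\{0\}$ and $\kappa(x)=\kappa|x|^{-k/2}$. Let $h=\lambda\,h_n(k-2)$ with $\lambda>0$ fixed. Locally in $U$, the ridge converges in probability to
$$
S^k\cup\{x:|x|\ge\lambda\}.
$$
As the noise decreases, a solid region moves inward from infinity. It meets the data manifold exactly at the threshold.

## 5 Conclusions and Limitations

Memorization and loss of ridge geometry are different transitions. For curves, the ridge stays accurate at arbitrarily small noise. For surfaces, its accuracy degrades at the memorization scale. In higher dimensions, it remains accurate after memorization and then fails at a sharp threshold.

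The results concern a fixed manifold, noiseless training points, and the exact empirical ridge. We do not analyze learned scores, or density cutoffs that would discard distant ridge points. We leave open the critical case $\kappa=k-2$, consistency for surfaces when $nh\to0$, and the exponent of the reach when $\kappa\le k-1$.

## A Related Work

**Ridges as manifold estimators.** Genovese et al. (2014) showed that the ridge of a smoothed manifold density approximates the manifold. Mohammed and Narayanan (2017) gave Hausdorff and reach guarantees for noiseless samples. Qiao and Yao (2026) allow observation noise and $C^2$ manifolds, and in those respects their setting is more general than ours. Solving the ridge equation by a contraction on each normal fiber is also their method. Our estimates for that contraction are different, since we have no population comparison.

**Memorization and geometry.** Biroli et al. (2024) and Achilli et al. (2024) study collapse onto the training set and loss of tangent directions by methods of statistical physics. Shen, Hsieh and He (2026) obtain manifold recovery from coarse scores in a restricted function class. Zhao and Ni (2026) note that $h\nabla^2\log p_h\to-I_d$ at points with a unique nearest sample, so the signs of the eigenvalues become uninformative. Our results describe how long the eigenvectors remain informative.

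**Slivers and voids.** Slivers are a known obstruction in manifold reconstruction (Cheng, Dey and Ramos, 2005; Oudot, 2008), and Delaunay-based estimators remove them (Aamari and Levrard, 2018). The size of the largest void in a random sample is also classical (Janson, 1987). Our exponents come from the joint occurrence of the two.

## B Data-Independent Properties

**Proof of Proposition 4.1.** Let $P,Q$ be sets of $k$ coordinates. Since $\sum_iw_i=1$, taking a Schur complement gives
$$
\det\Sigma_{P,Q}=\det\sum_iw_i\binom1{X_{i,P}}\binom1{X_{i,Q}}^{\!\top}.
$$
By Cauchy–Binet, this equals $\sum_Iw_I(\Omega_I)_P(\Omega_I)_Q$, which is the identity. Thus $W$ is a positive multiple of $\wedge^k\Sigma$. The eigenvectors of $\wedge^k\Sigma$ are wedges of eigenvectors of $\Sigma$, and its two largest eigenvalues are $\lambda_1\cdots\lambda_k$ and $\lambda_1\cdots\lambda_{k-1}\lambda_{k+1}$. ∎

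**Proof of Proposition 4.2.** Choose the sign of $\xi_0$ so that $\langle\xi_0,\tau\rangle=\psi$, and let $W_0=\mu_0\xi_0\xi_0^\top+(1-\mu_0)\tau\tau^\top$. By Cauchy–Schwarz, $\|W-W_0\|\le\sigma$, and hence $\|W^2-W_0^2\|\le2\sigma$. Direct computation gives
$$
\langle\xi_0,W_0\tau\rangle=\psi,\qquad \langle\xi_0,W_0^2\tau\rangle=\psi\big(1-\mu_0(1-\mu_0)(1-\psi^2)\big)\ge\tfrac34\psi .
$$
Let $\Lambda_1\ge\Lambda_2\ge\cdots\ge0$ be the eigenvalues of $W$. They sum to one, so $\Lambda_2\le\frac12$. Since $W_0$ has rank at most two, $\Lambda_j\le\sigma$ for $j\ge3$.

Let $\Delta=\Lambda_1-\Lambda_2$, and let $\omega$ be a top unit eigenvector with $\alpha=\langle\omega,\tau\rangle\ge0$. Then $W(W-\Lambda_2)$ differs from $\Lambda_1\Delta\,\omega\omega^\top$ by at most $\sigma/2$ in norm. Therefore
$$
\Delta\alpha+\tfrac\sigma2\ \ge\ \langle\xi_0,W(W-\Lambda_2)\tau\rangle\ \ge\ \tfrac34\psi-2\sigma-\tfrac12(\psi+\sigma).
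$$
This gives $\Delta\alpha\ge\psi/4-3\sigma\ge\psi/8$. In particular $\Delta>0$, $\alpha\ge\psi/8\ge\sigma$, and $|\tilde\omega|=1/\alpha\le8/\psi$.

For the derivative, write
$$
W'=\sum_{j\ge1}\mu_j(l_j-l_0)\xi_j\xi_j^\top+(l_0-\bar l)W .
$$
The last term does not move the eigenvector. Also $|\langle\xi_j,\omega\rangle|\le\alpha+(1-\langle\xi_j,\tau\rangle^2)^{1/2}$. With $N^2=\sum_j\mu_j(l_j-l_0)^2$, first-order perturbation theory gives $|\omega'|\le N(\alpha+\sigma)/\Delta\le2N\alpha/\Delta$. Hence $|\tilde\omega'|\le2|\omega'|/\alpha^2\le4N/(\Delta\alpha)\le32N/\psi$. ∎

**Local geometry.** For $y\in M$, let $P^\parallel$ and $P^\perp$ project onto $T_yM$ and $N_yM$, and let $\tau=\tau_y$ be the Plücker vector of $T_yM$. Near $y$, the manifold consists of the points $y+u+g(u)$, where $u\in T_yM$ and $g(u)=\frac12\mathrm{II}_y(u,u)+O(|u|^3)\in N_yM$. Passing from $x$ to a nearest point of $M$ gives
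$$
|P^\perp(x-y)|\le\operatorname{dist}(x,M)+C|x-y|^2\qquad(x\in\mathbb R^d).\tag{3}
$$
If all vertices of $I$ are within $r$ of $y$, expanding the wedge product gives
$$
|\Omega_I|\le Cr^k,\qquad|\Omega_I-\langle\Omega_I,\tau\rangle\tau|\le Cr^{k+1}.\tag{4}
$$
Let $K\subset U$ be compact. For $x\in K$ and $y=\pi(x)$, put $q_x(z)=|x-z|^2-|x-y|^2$. In the chart above, $q_x=G_x(u,u)+O(|u|^3)$. With uniqueness of the nearest point and compactness, this yields
$$
c|z-y|^2\le q_x(z)\le C|z-y|^2\qquad(z\in M).\tag{5}
$$

**The ridge equation.** Write $\cos_I=|\langle\xi_I,\tau\rangle|$ and $\sin_I=(1-\cos_I^2)^{1/2}$. If $\langle\omega,\tau\rangle\ne0$, then $V$ is the graph of a linear map $B:T_yM\to N_yM$, and $\|B\|=\tan\angle(V,T_yM)$. Up to sign, the entries of $B$ are coordinates of $\omega/\langle\omega,\tau\rangle-\tau$. Since $\|W-\tau\tau^\top\|\le(\sum_I\mu_I\sin_I^2)^{1/2}$, for small $\phi$ we have
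$$
\sum_I\mu_I\sin_I^2\le\phi^2\quad\Longrightarrow\quad\lambda_k>\lambda_{k+1}\ \text{ and }\ \|B\|\le C\phi.\tag{6}
$$
The condition $x-m\in V$ is equivalent to
$$
P^\perp(x-y)=\Gamma(x),\qquad\Gamma(x)=P^\perp(m-y)+BP^\parallel(x-m).\tag{7}
$$

## C Analysis above the Threshold

In Appendices C–E we assume $k\ge2$, and write $h_n=h_n(\kappa)$ and $R^2=4\ell h_n$. Then $R\asymp\epsilon\ell^{1/k}$ and $e^{-tR^2/2h_n}=\epsilon^{2t}$. By (1) and the expansion of $q_x$, for fixed $t>0$,
$$
n\,\mathbb P\big(q_x(X_1)\le tR^2\big)=\big(\kappa(x)t^{k/2}+o(1)\big)\ell,\tag{8}
$$
uniformly on compact subsets of $U$.

Chernoff's bound and a union bound over a net show that the following event $\mathcal G$ holds w.h.p. Every point of $M$ has a sample within distance $C\epsilon\ell^{1/k}$, and at most $C\ell^{2k}$ samples within distance $2\epsilon\ell^2$.

Given $y\in M$, call a sample *near* if it is within $\epsilon\ell^2$ of $y$, and call a simplex near if all its vertices are. Put $\theta_I(y)=|\langle\Omega_I,\tau_y\rangle|/\epsilon^k$.

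**Proposition C.1.** Let $K\subset U$ be compact, let $\kappa_K=\min_K\kappa(x)$, and let $a\in(0,2)$ satisfy
$$
a+\kappa_K\min(a,1)^{k/2}>k.\tag{9}
$$
W.h.p. the following holds for all $x\in K$, all $h\in[h_n,\epsilon^2\ell^2]$, and all unit $\nu\in N_yM$, where $y=\pi(x)$ is held fixed in derivatives. We have $\lambda_k>\lambda_{k+1}$, $\lambda_{k+1}=o(h)$, and
$$
\|B\|\lesssim\epsilon^{1-a},\qquad|\Gamma|\lesssim\epsilon^{2-a},\qquad|\partial_\nu\Gamma|\lesssim\epsilon+\epsilon^{2-a}.
$$
If $a<1$, then also $\sum_I\mu_I\sin_I^2\lesssim\epsilon^{2-2a}$.

**Proof of Theorem 3.1, part 1.** The minimum of $\kappa(x)$ over $\mathcal T(\rho)$ tends to $\kappa$ as $\rho\to0$. So (9) holds for $K=\mathcal T(\rho)$, for some $\rho<\operatorname{reach}(M)$ and some $a<2$.

By Proposition C.1, both eigenvalue conditions hold throughout this tube, and $v\mapsto\Gamma(y+v)$ is a contraction of each normal disc $\{v\in N_yM:|v|\le\rho\}$ into itself. By (7), each disc contains exactly one ridge point. The implicit function theorem shows that this point depends smoothly on $y$.

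Now let $a\in(s,2)$ be arbitrary. Condition (9) holds on a thinner tube, and by uniqueness the graph in that tube is the same graph. Its height is $\lesssim\epsilon^{2-a}$, and $\|B(y)\|\lesssim\epsilon^{1-a}$ on $M$. Take $a<s+\eta$. ∎

**Proof of Proposition C.1.** Work on $\mathcal G$ and on the event of Lemma C.1 below.

*Localization.* The weights $w_i$ are proportional to $e^{-q_x(X_i)/2h}\le1$. By (5), this quantity is at most $e^{-c\ell^2}$ for samples that are not near. On $\mathcal G$, its sum over all samples is therefore $\lesssim1$.

On $\mathcal G$ there is also a simplex within $C\epsilon\ell^{1/k}$ of $y$ with $|\Omega_I|\ge\epsilon^k$. Its vertices have $e^{-q_x/2h}\ge\epsilon^C$. So the samples and simplices that are not near have total $w$-mass and $\mu$-mass at most $e^{-c\ell^2}$. This is smaller than every power of $\epsilon$, and is absorbed in all estimates below. With (3), we obtain
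$$
\sum_iw_i|X_i-y|^2\lesssim\epsilon^2,\qquad\sum_iw_i|P^\perp(X_i-y)|^2\lesssim\epsilon^4.\tag{10}
$$
Since $h\gtrsim\epsilon^2$, it follows that $\lambda_{k+1}\lesssim\epsilon^4$ is $o(h)$, and that $|\partial_\nu m|=|\Sigma\nu|/h\lesssim\epsilon$. Moreover $\partial_\nu\mu_I=\mu_I(l_I-\bar l)$, where
$$
l_I=h^{-1}\sum_{i\in I}\langle\nu,X_i-y\rangle .
$$
Here $|l_I|\lesssim1$ for near simplices, and $|l_I|\le C/h$ for all simplices.

*Case 1: alternative (i) of Lemma C.1 holds.* For each unit $e\in T_yM$, the two samples supplied by (i) have weights $\gtrsim\epsilon^{2t}$. Hence $\langle e,\Sigma e\rangle\ge\frac12\min(w_i,w_j)\epsilon^2\gtrsim\epsilon^{2+2t}$.

Choose an orthonormal basis adapted to $T_yM\oplus N_yM$ that diagonalizes the tangential block of $\Sigma$. The trace of $\wedge^k\Sigma$ is the sum of the principal $k\times k$ minors, and $\langle\tau,(\wedge^k\Sigma)\tau\rangle$ is the tangential minor. By Hadamard's inequality and (10), every other principal minor is $\lesssim\epsilon^{2-2t}$ times the tangential one. Thus
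$$
\sum_I\mu_I\sin_I^2=1-\langle\tau,W\tau\rangle\lesssim\epsilon^{2-2t}.
$$

*Case 2: alternative (ii) holds and $a<1$.* By (4), near simplices satisfy
$$
\sin_I\lesssim\epsilon/\theta_I,\qquad\cos_I\gtrsim\min(1,\theta_I/\epsilon).\tag{11}
$$
So $\sum_I\mu_I\sin_I^2\lesssim\epsilon^{2-2a}$.

In Cases 1 and 2, (6) gives the eigengap and $\|B\|\lesssim\epsilon^{1-a}$, since $t<\min(a,1)$. Apply Proposition 4.2 with an added term $\xi_0=\tau$, $\mu_0=l_0=0$. It gives $\|\partial_\nu B\|\lesssim1$.

*Case 3: alternative (ii) holds and $a\ge1$.* Let $I_0$ minimize $\theta_I$ among near simplices, and let $\psi=\cos_{I_0}$. By (11), $\psi\gtrsim\epsilon^{a-1}$. Every other near simplex $J$ has $\theta_J^2\ge\theta_{I_0}\theta_J\ge\epsilon^a/4$, so
$$
\frac{\sin_J}{\psi}\lesssim\max\Big(\frac\epsilon{\theta_J},\frac{\epsilon^2}{\theta_{I_0}\theta_J}\Big)\lesssim\epsilon^{1-a/2}.
$$
Proposition 4.2 therefore applies with $I_0$ as the exceptional simplex. It gives the eigengap and $\|B\|+\|\partial_\nu B\|\lesssim\epsilon^{1-a}$.

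In all three cases, $|P^\parallel(x-m)|\lesssim\epsilon$ and $|P^\perp(m-y)|\lesssim\epsilon^2$ by (10). Substituting into (7) and its derivative gives the bounds on $\Gamma$. ∎

**Lemma C.1 (Thin slivers avoid large voids).** Under (9), there is $t\in(0,\min(a,1))$ such that w.h.p. every $x\in K$, with $y=\pi(x)$, satisfies at least one of the following.

(i) For every unit $e\in T_yM$, there are samples $X_i,X_j\in\{q_x\le tR^2\}$ with $|\langle X_i-X_j,e\rangle|\ge\epsilon$.

(ii) Every near simplex has $\theta_I(y)\ge\epsilon^a/2$, and any two distinct near simplices have $\theta_I(y)\theta_J(y)\ge\epsilon^a/4$.

**Proof.** Choose positive numbers $t'<t<\min(a,1)$, $\beta<1$ and $\gamma<\kappa_Kt'^{k/2}$ with $\beta a+\gamma>k$. Let $\delta=\epsilon\ell^{1/(2k)}$, so that $\epsilon\ll\delta\ll R$. Partition $M$ into the Voronoi cells of a maximal $\delta$-separated net. There are $O(n)$ cells, each of diameter at most $2\delta$. Let $y_0$ be the net point nearest to $y$.

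*If (i) fails, there is a void.* The samples in $\{q_x\le tR^2\}$ then lie in a slab $|\langle z-y,e\rangle-u|\le\epsilon$. Consider the cells that meet
$$
\{z\in M:\ q_x(z)\le t'R^2,\ \ |\langle z-y,e\rangle-u|>3\delta\}.
$$
On each of them $q_x$ varies by $O(R\delta)=o(R^2)$, so they contain no samples. Removing the slab costs probability $O(\delta R^{k-1})=o(\ell/n)$. By (8), these cells have total probability at least $\gamma\ell/n$. They are among the $O(\sqrt\ell)$ cells within $CR$ of $y_0$. For each $y_0$, there are thus only $2^{O(\sqrt\ell)}=\epsilon^{-o(1)}$ possible families.

*If (ii) fails, there are slivers.* With compatible signs, $\tau_y-\tau_{y_0}$ has norm $O(\delta)$, and its component along $\tau_{y_0}$ is $O(\delta^2)$. By (4), near simplices satisfy $|\theta_I(y)-\theta_I(y_0)|\lesssim\epsilon^2$, which is $o(\epsilon^a)$. Hence, within $2\epsilon\ell^2$ of $y_0$, there is either a simplex with $\theta_I(y_0)<\epsilon^a$ or a pair $I\ne J$ with $\theta_I(y_0)\theta_J(y_0)<\epsilon^a$.

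*Probability of the slivers.* For independent uniform points in the unit ball of $\mathbb R^k$, let $D_I$ be the absolute determinant of the edge vectors of $I$. We claim that $\mathbb ED_I^{-\beta}$ and $\mathbb E(D_ID_J)^{-\beta}$ are finite when $I\ne J$.

List the shared vertices first. Write each determinant as the product of the distances from each vertex to the affine hull of its predecessors. There are at most $k$ shared vertices, so a shared factor is a distance to an affine space of codimension at least two. It appears with power $-2\beta>-2$. Every other factor is a distance to an affine space of codimension at least one, and appears with power $-\beta>-1$. Integrating the vertices in reverse order proves the claim.

The tangential coordinates of the samples around $y_0$ have bounded density. By scaling and Markov's inequality, a given simplex or pair involving $j\le2k+2$ indices produces the sliver event with probability $\lesssim n^{-j}\epsilon^{\beta a}$.

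*Union bound.* Independently, the other $n-j$ samples miss a given family of cells with probability at most $(1-\gamma\ell/n)^{n-j}\le C\epsilon^\gamma$. Summing over net points, families and indices gives $\epsilon^{\beta a+\gamma-k-o(1)}\to0$. ∎

## D Analysis of the Lower Bounds

All lower bounds on the error follow from one construction.

**Proposition D.1.** Let $y_*\in M$ and a unit $e\in T_{y_*}M$ satisfy $\nu_*:=\mathrm{II}_{y_*}(e,e)\ne0$. Fix $a\in(0,2]$ and $\zeta\in\mathbb R$. Put $x_*=y_*$ if $a<2$, and $x_*=y_*+\zeta\nu_*$ if $a=2$. Assume that $x_*\in U$, $\pi(x_*)=y_*$, and
$$
a+\kappa(x_*)\min(a,1)^{k/2}<k.\tag{12}
$$
W.h.p. there is $y\in M$ with $|y-y_*|\le1/\ell$ such that, for every $0<h\le h_n$, some $x\in\mathcal R_h$ satisfies
$$
P^\parallel(x-y)=O(\epsilon),\qquad P^\perp(x-y)=\epsilon^{2-a}(\zeta\nu_*+o(1)),\tag{13}
$$
uniformly in $h$. If $a<2$, then $y$ does not depend on $\zeta$, and $\tan\angle(V(y),T_yM)\ge c\epsilon^{1-a}$.

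**Proof of Theorem 3.1, part 2.** Take $a\in(0,s)$ with $a>s-\eta$, and $\zeta=1$. By Assumption 1, we can choose $y_*$ and $e$ with $\nu_*\ne0$ and with $f(y_*)$ so close to $f_{\min}$ that (12) holds. The point in (13) has $|x-y|^2=o(\epsilon^{2-a})$. It lies in $\mathcal T(\rho)$, and (3) gives $\operatorname{dist}(x,M)\ge c\epsilon^{2-a}$. The bound on the angle is part of the proposition. ∎

**Proof of Theorem 3.2.** With $a=2$, condition (12) says $\kappa(x_*)<k-2$, and (13) says $x\to x_*$.

For part 1, choose $y_*$ and $e$ with $\nu_*\ne0$ and $\kappa(y_*)<k-2$. Take $|\zeta\nu_*|=3\rho/4$. For small $\rho$, continuity gives $\kappa(x_*)<k-2$.

For part 2, first suppose $\kappa(x)>k-2$ on $K$. Then (9) holds for some $a<2$. By (7) and Proposition C.1, a ridge point in $K$ would be at distance $\lesssim\epsilon^{2-a}$ from $M$. This is impossible for large $n$.

Now suppose $\kappa(x)<k-2$ on $K$. In codimension one, every $x_*\in U$ with $\mathrm{II}_{\pi(x_*)}\ne0$ has the form required by Proposition D.1. These points are dense in $U$. Cover $K$ by finitely many arbitrarily small balls centered at such points with $\kappa(x_*)<k-2$, and apply the proposition to each center. ∎

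**Proof of Proposition D.1.** Write $\bar a=\min(a,1)$. Choose $t>\bar a$ with $a+\kappa(x_*)t^{k/2}<k$, and put $\eta=t-\bar a$.

*Step 1: a sliver inside a void.* Take a maximal $CR$-separated set of sites $y\in M$ within $1/\ell$ of $y_*$. There are $n^{1-o(1)}$ sites. For each, let
$$
x_y=y+P^\perp(x_*-y_*),\qquad O_y=\{z\in M:q_{x_y}(z)\le tR^2\}.
$$
For large $n$ we have $\pi(x_y)=y$. For large $C$, the sets $O_y$ are disjoint by (5). Fix a continuous orthonormal tangent frame $e_1,\dots,e_k$ near $y_*$ with $e_1(y_*)=e$.

Let $A_y$ be the event that $O_y$ contains exactly $k+1$ samples, and that they can be labeled $Z_i=y+u_i+g(u_i)$, $0\le i\le k$, so that:

- $u_1$ is within $\epsilon/\ell$ of $-\epsilon e_1$, and $u_i$ is within $\epsilon/\ell$ of $\epsilon e_{i-1}$ for $2\le i\le k$;
- $u_0=\sum_{i=1}^kc_iu_i+\chi e_k$, where $\sum_ic_i=1$, the vector $(c_i)$ is within $1/\ell$ of $(\frac12,\frac12,0,\dots,0)$, and $\epsilon^{1+a}\le\chi\le2\epsilon^{1+a}$.

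A given set of $k+1$ samples has this shape with probability $Q_y\gtrsim n^{-k-1}\epsilon^a$, and it then lies in $O_y$. With $P_y=\mathbb P(X_1\in O_y)$, (8) gives
$$
\mathbb P(A_y)=\binom n{k+1}Q_y(1-P_y)^{n-k-1}\ge\epsilon^{a+\kappa(x_*)t^{k/2}+o(1)}.
$$
So $\sum_y\mathbb P(A_y)\to\infty$. For distinct sites,
$$
\mathbb P(A_y\cap A_{y'})\le\binom n{k+1}^2Q_yQ_{y'}(1-P_y-P_{y'})^{n-2k-2}\le(1+o(1))\,\mathbb P(A_y)\mathbb P(A_{y'}).
$$
By Chebyshev's inequality, some $A_y$ occurs w.h.p. Fix such a site and work on $\mathcal G$. Let $I_0$ be its simplex, $L$ the affine hull of $I_0$, and $V_0$ the direction space of $L$.

*Step 2: geometry of the sliver.* Since $u_0=o(\epsilon)$, the expansion of $g$ shows that $V_0$ contains
$$
b=Z_0-\sum_ic_iZ_i=\chi e_k-\tfrac12\epsilon^2(\nu_*+o(1)),\tag{14}
$$
where the second term lies in $N_yM$. Thus $|b|\asymp\epsilon^{1+\bar a}$.

The face $Z_1,\dots,Z_k$ has volume $\asymp\epsilon^{k-1}$. Its direction space approaches $\operatorname{span}(e_1,\dots,e_{k-1})$, which is orthogonal to $b$. Hence $|\Omega_{I_0}|\asymp\epsilon^{k+\bar a}$, while $|\langle\Omega_{I_0},\tau\rangle|\le C\epsilon^{k+a}$. Put $\mathsf c=\epsilon^{a-\bar a}$ and $\mathsf s=\epsilon^{1-\bar a}$, both in $[\epsilon,1]$. With (4),
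$$
\cos_{I_0}\le C\mathsf c,\qquad\sin_{I_0}\le C\mathsf s.\tag{15}
$$
The point $\bar x=Z_0-2\zeta\epsilon^{-a}b\in L$ satisfies (13), and $|\bar x-Z_0|\le C\epsilon/\mathsf c$. We will find a ridge point close to it.

*Step 3: the other samples have little weight.* In Steps 3 and 4, $x$ is any point within $\epsilon$ of $\bar x$. If $a<2$, we also allow $x=y$. Then $P^\parallel(x-x_y)=O(\epsilon)$ and $P^\perp(x-x_y)=o(1)$.

By (3) and (5), the quantity $|x-z|^2-|x-y|^2$ equals $(1+o(1))q_{x_y}(z)$ on $M\setminus O_y$. At the vertices of $I_0$ it is $O(\epsilon^2)=o(R^2)$. So, for $j\notin I_0$,
$$
r_j:=\frac{w_j}{\min_{i\in I_0}w_i}\le\exp\Big(-(1-o(1))\frac{q_{x_y}(X_j)}{2h}\Big).
$$
At $h=h_n$, this is at most $\epsilon^{2t-o(1)}$ for near samples and at most $e^{-c\ell^2}$ for the rest. Replacing $h_n$ by $h_n/u$ with $u\ge1$ replaces $r_j$ by $r_j^u\le r_j/u$. With $d_j=|X_j-y|/\epsilon\ge1$, we conclude that
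$$
S:=\sum_{j\notin I_0}r_jd_j^{2k+2}\le\epsilon^{2\bar a+\eta}\,\frac h{h_n}\qquad(0<h\le h_n).\tag{16}
$$
By (3) and (15), $\operatorname{dist}(X_j,L)\le Cd_j^2\epsilon\mathsf s$. Since $w_j\le r_j$, it follows that
$$
|m-Z_0|\le C\epsilon,\qquad\operatorname{dist}(m,L)\le CS\epsilon\mathsf s,\qquad\lambda_{k+1}\le\sum_jw_j\operatorname{dist}(X_j,L)^2\le CS\epsilon^2=o(h).\tag{17}
$$

*Step 4: the eigenspace follows the sliver.* Write $\xi_0=\xi_{I_0}$, and let $\Pi$ project onto $\xi_0^\perp$. The matrix $W$ is proportional to $\xi_0\xi_0^\top+E$, where
$$
E=|\Omega_{I_0}|^{-2}\sum_{I\ne I_0}\frac{w_I}{w_{I_0}}\Omega_I\Omega_I^\top .
$$
Let $d_I=\prod_{j\in I\setminus I_0}d_j$. Since $w_I/w_{I_0}\le\prod_{j\in I\setminus I_0}r_j$ and $S\le1$, we have $\sum_{I\ne I_0}(w_I/w_{I_0})d_I^{2k+2}\le CS$. By (4) and (15),
$$
|\Omega_I|\le Cd_I^k\epsilon^k,\qquad|\langle\Omega_I,\xi_0\rangle|\le Cd_I^{k+1}\epsilon^k\mathsf c,\qquad|\Pi\Omega_I|\le Cd_I^{k+1}\epsilon^k\mathsf s.
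$$
With (16), these give $\|E\|\le C\epsilon^\eta$ and $|\Pi E\xi_0|\le C\epsilon^\eta\mathsf c\mathsf s$.

The top eigenvalue of $\xi_0\xi_0^\top+E$ is at least one, and the others are at most $\|E\|$. So $\lambda_k>\lambda_{k+1}$. Applying $\Pi$ to the eigenvector equation gives $|\Pi\omega|\le2|\Pi E\xi_0|$. Since $|\langle\omega,\xi_0\rangle|$ is the product of the cosines of the principal angles between $V(x)$ and $V_0$,
$$
\angle(V(x),V_0)\le C\epsilon^\eta\mathsf c\mathsf s.\tag{18}
$$
By (14), the tangential and normal parts of $b/|b|$ have sizes $\asymp\mathsf c$ and $\asymp\mathsf s$. When $a<2$, (18) at $x=y$ therefore gives $\tan\angle(V(y),T_yM)\ge c\,\mathsf s/\mathsf c=c\epsilon^{1-a}$.

*Step 5: a ridge point.* Let $\mathcal D$ be the closed disc of radius $\epsilon$ about $\bar x$ in $\bar x+V_0^\perp$. Map $x\in\mathcal D$ to the unique point of $(m(x)+V(x))\cap(\bar x+V_0^\perp)$. This map is continuous. By (17) and (18), the distance from its value to $\bar x$ is at most
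$$
\operatorname{dist}(m,L)+|\bar x-m|\tan\angle(V(x),V_0)\le C\epsilon^{1+\eta}\mathsf s=C\epsilon^{2-\bar a+\eta}.
$$
This is $o(\epsilon)$, so Brouwer's theorem gives a fixed point $x\in\mathcal D$. It satisfies $x-m(x)\in V(x)$, and the eigenvalue conditions were checked above, so $x\in\mathcal R_h$. The same bound is $o(\epsilon^{2-a})$, so $x$ inherits (13) from $\bar x$. ∎

## E Analysis of the Reach

We use two facts about a compact smooth submanifold $N$ without boundary. First, $\operatorname{reach}(N)\ge r$ if and only if
$$
\operatorname{dist}(z'-z,T_zN)\le\frac{|z'-z|^2}{2r}\quad\text{for all }z,z'\in N\tag{19}
$$
(Federer, 1959, Theorem 4.18). Second, in that case unit-speed geodesics of $N$ have acceleration at most $1/r$ (Niyogi, Smale and Weinberger, 2008, Proposition 6.1).

**Proof of Theorem 3.1, part 3.** Here $s<1$. Write $N=\widehat M_h$ and $H=d_H(N,M)$.

*Lower bound.* Fix $a\in(s,1)$ and put $\phi=\epsilon^{1-a}$. Proposition C.1 applies on a thin tube, and $H\lesssim\phi\epsilon$. Fix $z\in N$, and use the coordinates at $y=\pi(z)$ throughout the ball $|x-z|\le\epsilon$. There $\tau_{\pi(x)}$ is within $O(\epsilon)$ of $\tau_y$, so $\sum_I\mu_I\sin_I^2\lesssim\phi^2$ still holds.

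The weight $w_i$ is proportional to $\exp\big(\langle x-y,X_i-y\rangle/h-|X_i-y|^2/2h\big)$. For near samples and simplices and $j\le2$, it follows that $\|\nabla^jw_i\|\lesssim\epsilon^{-j}w_i$ and $\|\nabla^j\mu_I\|\lesssim\epsilon^{-j}\mu_I$. For the others, the same bounds hold with the factor $Ch^{-j}$, and their contribution is again negligible. Therefore, for $j\le2$,
$$
\|\nabla^j(W-\tau\tau^\top)\|\lesssim\phi\epsilon^{-j},\qquad\|\nabla^j(m-y)\|\lesssim\epsilon^{1-j},\qquad\|\nabla^jP^\perp(m-y)\|\lesssim\epsilon^{2-j}.
$$
Near $\tau\tau^\top$, the map $B$ is a smooth function of $W$ that vanishes at $\tau\tau^\top$. So $\|\nabla^jB\|\lesssim\phi\epsilon^{-j}$, and hence $\|\nabla^j\Gamma\|\lesssim\phi\epsilon^{1-j}$.

By (7), $T_zN=\ker(P^\perp-\nabla\Gamma(z))$, which makes an angle $\lesssim\phi$ with $T_yM$. For $z'\in N$ with $|z'-z|\le\epsilon$, Taylor's formula applied to (7) gives
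$$
\operatorname{dist}(z'-z,T_zN)\lesssim(\phi/\epsilon)|z'-z|^2 .
$$
For $|z'-z|>\epsilon$, (3) bounds this distance by $\lesssim\phi|z'-z|+H+|z'-z|^2$, which gives the same estimate. By (19), $\operatorname{reach}(N)\gtrsim\epsilon/\phi=\epsilon^a$. Take $a<s+\eta$.

*Upper bound.* We may assume $\eta<s$. Suppose $\operatorname{reach}(N)\ge r:=\epsilon^{s-\eta}$. Apply Proposition D.1 with $a=s-\eta/4$, with $y_*$ chosen as in part 2, and with $\zeta=0$ and $\zeta=1$. It gives $z,z'\in N$ within $O(\epsilon)$ of a site $y$, with $|P^\perp(z'-z)|\ge c\epsilon^{2-a}$.

By (19), $z'-z$ is within $O(\epsilon^2/r)=o(\epsilon^{2-a})$ of $T_zN$. So some unit $u\in T_zN$ has $|P^\perp u|\ge\beta:=c\epsilon^{1-a}$. Follow the geodesic of $N$ from $z$ in direction $u$ for length $r\beta$, ending at $z''$. The acceleration bound and (3) give
$$
\tfrac12r\beta^2\le|P^\perp(z''-z)|\le2H+C(r\beta+\epsilon)^2 .
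$$
The left side is $\asymp\epsilon^{2-s-\eta/2}$. By part 1, $H\le\epsilon^{2-s-\eta/4}$ w.h.p., and $r\to0$. The right side is therefore of smaller order, a contradiction. ∎

## F Analysis of Curves

**Proof of Theorem 3.3.** Let $x\in\mathcal T(\rho)$, $y=\pi(x)$ and $\delta^2=r^2+h\log n$. Since $n$ balls of radius $r$ cover $M$, we have $\delta\ge r\ge c/n$.

*The ridge equation.* There are two samples within $C\delta$ of $y$ that are at least $\delta$ apart. By (5), their unnormalized weights $e^{-q_x/2h}$ are at least $e^{-C\delta^2/h}$. Samples farther than $A\delta$ from $y$ have unnormalized weight at most $e^{-cA^2\delta^2/h}$.

Since $\delta^2/h\ge\log n$, we can fix a constant $A$ so that these far samples have total $w$-mass at most $n^{-2}\le C\delta^2$, and the chords using them have total $\mu$-mass at most $n^{-2}$. Every other chord, however short, makes an angle $O(\delta)$ with $T_yM$. This is the step that requires $k=1$.

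By (6), $\lambda_1>\lambda_2$ and $\|B\|\le C\delta$. Also $|m-y|\le C\delta$ and $|P^\perp(m-y)|\le C\delta^2$, so $|\Gamma|\le C\delta^2$. Every solution of (7) in the tube is thus within $C\delta^2$ of $M$. By Brouwer's theorem, every normal disc of radius $\rho$ contains a solution.

*The curvature condition.* It remains to show that $\lambda_2\le(1-c_0)h$, however small $h$ is. Parametrize $M$ near $y$ by arc length $z(u)$, with $z(0)=y$. On a fixed interval $|u|\le u_0$, the function $q_x(z(u))$ has second derivative at least $c$, and its minimum is $0$, attained at $u=0$.

Let $q_{\min}=\min_iq_x(X_i)\le Cr^2$. Let $u_-\le0\le u_+$ solve $q_x(z(u))=q_{\min}$. Let $L$ be the line through $z(u_-)$ and $z(u_+)$, or the tangent line if they coincide. No sample has parameter in $(u_-,u_+)$. For the remaining $|u|\le u_0$, the error formula for linear interpolation gives
$$
\operatorname{dist}(z(u),L)\le C(u-u_-)(u-u_+)\le C'\big(q_x(z(u))-q_{\min}\big).
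$$
Off this arc, $q_x-q_{\min}\ge c$. So every sample satisfies $\operatorname{dist}(X_i,L)\le C\Delta_i$, where $\Delta_i=q_x(X_i)-q_{\min}$.

Finally, $w_i\le e^{-\Delta_i/2h}$. Splitting the sum at $\Delta_i=4h\log n$ gives
$$
\lambda_2\le\sum_iw_i\operatorname{dist}(X_i,L)^2\le C\sum_iw_i\Delta_i^2\le Ch^2\log^2n .
$$
This is at most $(1-c_0)h$ when $h\le c/\log^2n$. ∎
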